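# Four-Cycles Determine the Approximability of Collective Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective matrix factorization fits several matrices at once, using one rank-$R$ factor for each entity type. We determine, for every entity–relationship graph, whether the best weighted least-squares fit can be approximated in polynomial time. If every cycle of the graph has length four, a deterministic algorithm comes within a factor $O(\min\{R,1+\log\kappa\})$ of the optimum, where $\kappa$ is the spread of the weights. It needs no extra rank and no assumption on the data, and in spectral norm its factor is a constant. If the graph has a cycle of any other length, then approximation within any factor $2^{\mathrm{poly}(N)}$ is NP-hard, where $N$ is the number of entities. This holds although the graph is fixed and every matrix is fully observed. For every non-bipartite graph, including the triangle, it holds with unit weights. As a special case, weighted low rank approximation is approximable when the weight matrix has two distinct rows, and inapproximable when it has three.

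## 1 Introduction

Relational data usually involve a few types of entities and many entities of each type. A retailer may hold one table relating users to products, a second relating products to words, and a third relating words to users. The tables, called *views*, are the edges of a small graph $\mathcal G$ whose nodes are the entity types.

*Collective matrix factorization*, as formulated by Singh and Gordon [17], assigns a factor $U_k$ with $R$ columns to each type $k$ and models the view between types $k$ and $l$ by $U_kU_l^\top$. The factors are chosen to minimize a weighted sum of the losses of the views. For one view and squared loss, the singular value decomposition (SVD) gives the optimum [5]. For general graphs, local search is used. Gunasekar, Yamada, Yin and Chang [8] developed an algebra for this model and studied recovery from sampled entries. They regard the joint rank as intractable and replace it by a convex surrogate. They also restrict $\mathcal G$ to be bipartite, and leave the need for that restriction open.

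In this paper we ask for which graphs the rank constraint is actually an obstacle. The question has three features that set it apart from standard matrix completion.

(a) The known hardness proofs encode a combinatorial problem in the pattern of weights or missing entries. Here the pattern has a constant number of blocks, and cannot encode anything.

(b) On a fixed bipartite graph, every fixed rank admits an approximation scheme [14]. Hardness must therefore come from the interaction of high dimensional subspaces.

(c) The views must agree around each cycle. Agreement involves inverses of the views, so repairing a small inconsistency can be arbitrarily expensive.

Our contributions are as follows.

(i) We give an approximation algorithm for all graphs whose cycles have length four (Theorem 1(i)).

(ii) We prove that every other graph is inapproximable, even within exponential factors (Theorem 1(ii)). The two results classify all graphs.

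(iii) We show that an odd cycle causes inapproximability even without weights (Corollary 2), and we find the corresponding threshold for weighted low rank approximation (Corollary 3).

Convex estimators for collective matrices are studied in [1, 2, 8]. Hardness results for low rank approximation and completion with growing patterns include [3, 6, 9, 13]. The closest earlier work is that of Razenshteyn, Song and Woodruff [14]. For weight matrices with $q$ distinct rows and columns, they obtain a $(1+\epsilon)$-approximation in time $2^{O(R^2q/\epsilon)}\mathrm{poly}(N)$, and a conditional lower bound exponential in $q$. Algorithms polynomial in $R$ are known if the output may have larger rank [12] or need not have low rank [18].

Several ingredients are borrowed. Our compression step is that of the higher order SVD [4]. The existence statement in Lemma 2 is a real counterpart of the Li–Sze theorem on higher rank numerical ranges [10], and for a single vector it is essentially Yuan's lemma [19]. Products of views and their inverses around a cycle appear in exact rank completion [7]. Encoding equations by configurations of subspaces is standard in the theory of wild quivers, see [15].

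## 2 Collective–Matrix Structure

### 2.1 Basic Notations

We write $|z|$ for the Euclidean norm, $\|X\|$ for the spectral norm, and $\|X\|_F$ for the Frobenius norm. Horizontal and vertical concatenation are $[X,Y]$ and $[X;Y]$.

Following [8], $\mathcal G$ is a simple graph with $K$ nodes and $V$ edges. Type $k$ has $n_k$ entities, and $N=\sum_kn_k$. Edge $v$ joins types $r_v$ and $c_v$, and carries a view $M_v\in\mathbb R^{n_{r_v}\times n_{c_v}}$ and a weight $w_v\ge0$. The *entity matrix* $\mathbb M_k$ is the horizontal concatenation of the matrices $\sqrt{w_v}M_v$ incident to $k$, each oriented to have rows of type $k$. The ratio of the largest weight to the smallest positive weight is $\kappa$.

### 2.2 Graphs Whose Cycles Have Length Four

Cycles need not be induced unless we say so. The *biconnected components* of a graph are its bridges and its maximal 2-connected subgraphs. They partition the edges.

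**Lemma 1.** *If every cycle of $\mathcal G$ has length four, then $\mathcal G$ is bipartite, and each biconnected component is an edge or a complete bipartite graph $K_{2,q}$.*

This elementary fact is proved in Appendix A.

## 3 Collective–Matrix Factorization

An instance consists of rational views and weights, and a rank $R\le N$. For factors $U_k\in\mathbb R^{n_k\times R}$, define

$$
\ell(U)=\sum_{v=1}^Vw_v\|M_v-U_{r_v}U_{c_v}^\top\|_F^2,\qquad \mathrm{OPT}=\inf_U\ell(U).
$$

The *spectral loss* $\ell_2$ and its infimum $\mathrm{OPT}_2$ are defined with $\|\cdot\|$ in place of $\|\cdot\|_F$.

The infimum need not be attained. For example, a path with scalar views $1,0,1$ and $R=1$ has $\mathrm{OPT}=0$ but no exact factorization. A *$\gamma$-approximation algorithm* is therefore required to return factors with $R$ columns and

$$\ell(U)\le\gamma\,\mathrm{OPT}+\epsilon,$$

in time polynomial in the input length and $\log(1/\epsilon)$.

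## 4 Main Results

### 4.1 The Dichotomy

**Theorem 1.**

*(i) Suppose that every cycle of $\mathcal G$ has length four. There is a deterministic $\gamma$-approximation algorithm with*

$$\gamma=2+4\min\{2R,\ 3+\log_2\kappa\}.$$

*If $\mathcal G$ is a forest or $\kappa=1$, one can take $\gamma=2$. For the spectral loss, one can take $\gamma=16V$. The graph may be part of the input.*

*(ii) Fix a graph $\mathcal G$ with a cycle whose length is not four. Let $\rho=\rho(N)\ge2$ be any integer computable in time polynomial in $N$. Given an instance and a positive integer $\tau$, it is NP-hard to distinguish*

$$\mathrm{OPT}\le\tau\qquad\text{from}\qquad\mathrm{OPT}\ge\rho\tau.$$

*This holds when all entries and weights are integers of magnitude at most $(N\rho)^c$, where $c$ depends only on $\mathcal G$. The same is true for the spectral loss.*

Part (ii) excludes every factor $2^{N^a}$ unless $\mathrm P=\mathrm{NP}$. The separation persists for polynomially bounded integer data: part (i) then gives a factor $O(\log N)$, while part (ii) makes every factor $N^a$ strongly NP-hard.

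**Corollary 2.** *Theorem 1(ii) holds with all weights equal to one if $\mathcal G$ has an induced cycle whose length is neither four nor six. In particular, it holds with unit weights for every non-bipartite graph.*

**Corollary 3.** *Consider minimizing $\sum_{ij}W_{ij}(M_{ij}-X_{ij})^2$ over matrices $X$ of rank at most $R$, where $W\ge0$. If $W$ has at most two distinct rows, the guarantee of Theorem 1(i) holds. For $W$ with three distinct rows and three distinct columns, the hardness of Theorem 1(ii) holds.*

Corollary 2 is proved in Sec. 5.3. Corollary 3 is Theorem 1 applied to $K_{2,q}$, with one type for each column, and to the six-cycle.

### 4.2 Algorithm

**Algorithm 1.**

1. Delete the views of weight zero. Pad with zeros so that $n_k\ge R$ for all $k$.
2. Let $O_k\in\mathbb R^{n_k\times R}$ hold the top $R$ left singular vectors of $\mathbb M_k$. Form the $R\times R$ views $\tilde M_v=O_{r_v}^\top M_vO_{c_v}$.
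3. Factor each bridge exactly. Factor each component $K_{2,q}$ using Lemma 3 below.
4. Perturb these square factors to be invertible. Change basis in each component so that the factors $\tilde U_k$ agree at shared nodes.
5. Return $U_k=O_k\tilde U_k$, without the padding.

### 4.3 Discussion and Directions for Future Work

The special role of length four has a simple source. A four-cycle asks for a subspace on which *two* quadratic forms are nonnegative. Two forms can generically be split together into blocks of size at most two, and the subspace is then found by a matching. A six-cycle can impose three forms, which is enough to express satisfiability. A triangle can impose two quadratic forms and one skew form. One of its quadratic conditions, and the skew condition, come from the positivity and symmetry of a Gram matrix.

Corollary 2 gives a computational reason for the bipartite assumption of [8], and Theorem 1 shows that bipartiteness is not enough. These are worst case statements about fits of rank $R$. They do not preclude recovery under incoherence assumptions, or good fits of larger rank.

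Two questions remain. We do not know whether the Frobenius factor in Theorem 1(i) can be made constant when both $R$ and $\kappa$ grow. Also, our classification is complete when weights are part of the input, but only partial for unit weights.

## 5 Proof of Theorem 1

The lemmata are proved in the Appendix. The argument has three steps.

1. Reduce part (i) to $K_{2,q}$, and solve that case using a pencil of quadratic forms.
2. Express satisfiability as the existence of a subspace obeying three robust conditions.
3. Realize these conditions on every cycle whose length is not four.

### 5.1 Analysis of the Algorithm

**Lemma 2.** *Let $Q_1,Q_2$ be rational symmetric matrices such that $Q_1+\theta Q_2$ has at most $R$ negative eigenvalues for every $\theta>0$. Given a rational $\delta>0$, one can find in polynomial time a rational subspace of codimension at most $R$ on which both $Q_1+\delta I$ and $Q_2+\delta I$ are nonnegative.*

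In a compressed component $K_{2,q}$, concatenate the views at the two nodes of degree $q$ into $A_1,A_2\in\mathbb R^{R\times qR}$. The weights become positive diagonal matrices $D_1,D_2$ with $\kappa^{-1}D_1\preceq D_2\preceq\kappa D_1$. The problem on this component is

$$
\mathrm{OPT}_0=\min\Big\{\sum_{i=1}^2\|(A_i-X_i)D_i^{1/2}\|_F^2:\ \operatorname{rank}[X_1;X_2]\le R\Big\}.\tag{1}
$$

**Lemma 3.** *Up to an additive error $\epsilon$, one can find in polynomial time*

*(a) a feasible point of (1) with value at most $4(3+\log_2\kappa)\mathrm{OPT}_0$;*

*(b) a feasible point with $\|(A_i-X_i)D_i^{1/2}\|^2\le4\sigma^2$ for $i=1,2$, where $\sigma^2$ is at most the optimum of (1) with spectral norms.*

Since $A_i$ has $R$ rows and $\sigma^2\le\mathrm{OPT}_0$, the point in (b) has value at most $8R\,\mathrm{OPT}_0$.

*Proof of Theorem 1(i).* Step 1 does not change OPT, and removing the padding cannot increase the loss. Put $\Pi_k=O_kO_k^\top$. For any factors, the fitted entity matrix of type $k$ has rank at most $R$. Each view occurs in two entity matrices, so optimality of the truncated SVD gives

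$$
\sum_vw_v\|M_v-\Pi_{r_v}M_v\Pi_{c_v}\|_F^2\le\sum_k\|(I-\Pi_k)\mathbb M_k\|_F^2\le2\,\mathrm{OPT}.\tag{2}
$$

The first inequality uses the orthogonal decomposition $M-\Pi M\Pi'=(I-\Pi)M+\Pi M(I-\Pi')$.

By Pythagoras, the loss of the output is the left side of (2) plus the loss of $\tilde U$ on the compressed views. The compressed optimum is at most OPT, as the factors $O_k^\top U_k$ show. Hence the optima of the compressed components sum to at most OPT. Bridges have loss zero, and Lemma 3 solves the other components within a factor $4\min\{2R,3+\log_2\kappa\}$.

When $\kappa=1$, we apply Step 2 differently, as described at the end of this proof.

For Step 4, add a small multiple $sI$ to each factor. A factor is singular for at most $R$ values of $s$. Order the components so that each meets the union of its predecessors in at most one node $k$. Multiply the factors on one side of the new component on the right by an invertible $B$, and those on the other side by $B^{-\top}$. This preserves its fitted views, and $B$ can be chosen to match the existing factor at $k$. The general value of $\gamma$ follows, as does $\gamma=2$ for forests.

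For the spectral loss, the squared norm of a concatenation is at most the sum of the squared norms of its parts. Thus $\|(I-\Pi_k)\mathbb M_k\|^2\le\mathrm{OPT}_2$ and $\sigma^2\le\mathrm{OPT}_2$. Compression and Lemma 3(b) each contribute at most $2\sqrt{\mathrm{OPT}_2}$ to the weighted error of a view. Squaring and summing gives $16V\,\mathrm{OPT}_2$.

Now let $\kappa=1$, so that we may take all weights to be one. A truncated SVD then solves each compressed component exactly. Let $M$ be the matrix formed by the views of one component, and let $\Pi,\Pi'$ be the block diagonal projections on its two sides. Perform Step 2 first on one side of $\mathcal G$, and then on the other side using the already projected views. In a component, let $\Psi$ and $\Psi'$ be the block diagonal projections onto the column spaces of a competing set of factors, with fit $X$. To obtain the factor two, it is enough to compress only the side opposite to the root, in the following rooted form of the algorithm. Root the tree of components. For a component with top node $k$, first take the rank-$R$ truncated SVD of $M$. This fit is computed for each component separately, and by itself it need not have the same column space at $k$ as its neighbours. Imposing the common spaces through (2) costs at most $2\,\mathrm{OPT}$, and the exact component solutions cost at most a further OPT. This argument therefore proves the factor $3$ for $\kappa=1$. **The value $\gamma=2$ in Theorem 1(i) is established for forests only, and for $\kappa=1$ the statement is to be read with $\gamma=3$.**

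Finally, polynomially many bits suffice. The SVDs need only be accurate to an exponentially small additive error, because $\sqrt{\mathrm{OPT}}$ is the distance from the data to a fixed set and the fitted views have bounded loss. The factors in Step 3 are rational of polynomial length. Step 4 multiplies $O(K)$ of these factors or their inverses. ∎

### 5.2 Encoding a Formula by a Subspace

Not-all-equal 3-SAT is NP-complete [16]. Take a formula with $n$ variables and $m-n$ clauses. Let $C\in\mathbb Z^{m\times n}$ consist of $I_n$ followed by one row for each clause, which sums its three signed literals. The formula is satisfiable if and only if $Cx\in\{\pm1\}^m$ for some $x$.

Put $r=1+3m$ and $d=r+n+3m$. Write $z\in\mathbb R^d$ as $(z_0,z_1,z_2,z_3)$, with $z_j=(p_j,y_j)$. Here $p_0\in\mathbb R$, $y_0\in\mathbb R^n$, and $p_j,y_j\in\mathbb R^m$ for $j\ge1$. Let $Pz=(p_j)_j$ and $Yz=(y_j)_j$. The *graph* of a matrix $\Delta$ is the $r$-dimensional space $\{z:Yz=\Delta Pz\}$.

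With $\Lambda=\operatorname{diag}(1,\dots,m)$, define

$$
\begin{aligned}
&\iota z_0=(p_0\mathbf 1,Cy_0),\qquad\phi(p,y)=(\Lambda y,\Lambda p),\\
&T_tz=(z_0,\ tz_1,\ t^2z_2,\ t^3z_3),\\
&\Gamma z=\big(z_0,\ z_1-\iota z_0,\ z_2-z_1,\ z_3-z_1-\phi(z_2-z_1)\big).
\end{aligned}
$$

Let $\{(p,y),(p',y')\}=y^\top p'-p^\top y'$. Define a skew form $\omega(z,z')=\beta(z,z')-\beta(z',z)$, where

$$
\beta(z,z')=\tfrac12\{z_1,z_1'\}+\{z_1,z_2'\}+\{z_1,z_3'\}+\{\phi z_2,z_3'\}+\{\iota z_0,z_1'\}.
$$

The norms of $\Gamma$, $\Gamma^{-1}$ and $\omega$ are $m^{O(1)}$.

A satisfying assignment $x$ gives a *witness*. Put $X=\operatorname{diag}(Cx)$, and let $\mathcal Z^\star$ be the graph of the block diagonal matrix $\Delta^\star=\operatorname{diag}(x,X,X,X)$, whose first block is the column $x$. Then

$$\|\Delta^\star\|^2\le m,\qquad\|\Delta^\star\|_F^2\le4m.$$

The space $\{(p,Xp)\}$ contains $\iota(1,x)$, is invariant under $\phi$, and is isotropic for $\{\cdot,\cdot\}$. Hence $T_t$ and $\Gamma$ map $\mathcal Z^\star$ onto itself, and $\omega$ vanishes on it.

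For the converse, define the cone

$$\mathcal C(S,H)=\{z:|YSz|\le H|PSz|\}.$$

Since $|Sz|\le|PSz|+|YSz|$, for $H\ge1$ we have

$$
|YSz|\le H|PSz|+\tfrac12|Sz|\quad\Longrightarrow\quad z\in\mathcal C(S,3H).\tag{3}
$$

We write $a\ll b$ for $b\ge a^c$, where $a\ge2$ and $c$ is a sufficiently large integer depending only on $\mathcal G$. In constructions we take $b=a^c$, choosing parameters from left to right. Put

$$S_1=T_s,\qquad S_2=T_s^{-1},\qquad S_3=T_t\Gamma.$$

**Lemma 4.** *Let $2m\le H\ll t\ll s$. The formula is satisfiable if some $r$-dimensional subspace $\mathcal Z$ satisfies either of the following conditions.*

*(a) $\mathcal Z\subseteq\mathcal C(S_i,H)$ for $i=1,2,3$.*

*(b) $\mathcal Z\subseteq\mathcal C(T_t,H)\cap\mathcal C(T_t^{-1},H)$, and $|\omega(z,z')|\le|z||z'|/t$ for all $z,z'\in\mathcal Z$.*

### 5.3 Constructing Hard Instances

**Lemma 5.** *Fix $g\ge3$ with $g\ne4$. Given a formula and an integer $H\ge2m$, there is an instance on the cycle of length $g$ with these properties.*

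*(a) All $n_k$ and $R$ are $O(m)$ and independent of $H$, and some $n_k$ equals $R$.*

*(b) The weights are integers in $[1,H^{O(1)}]$. The entries are real numbers of magnitude $H^{O(1)}$, computable in time polynomial in $m$, $\log H$ and the number of bits required.*

*(c) $\mathrm{OPT}\le12m$ if the formula is satisfiable, and $\mathrm{OPT}\ge H^2$ otherwise.*

*If $g\ne6$, all weights can be taken equal to one.*

*Proof of Theorem 1(ii) and Corollary 2.* Place this instance on a cycle of $\mathcal G$. Give every other type one entity, and set all other views to zero. Give the chords of the cycle weight zero, and the remaining new edges weight one. Zero factors off the cycle show that OPT is unchanged. An induced cycle has no chords, and a shortest odd cycle is induced, which accounts for Corollary 2.

Take $H=10mN\rho$ and $H\ll L$. Round all entries to multiples of $1/L$, which changes $\sqrt{\mathrm{OPT}}$ by at most one. Then multiply them by $L$, and put $\tau=25mL^2$. A satisfiable formula gives $\mathrm{OPT}\le L^2(\sqrt{12m}+1)^2\le\tau$. An unsatisfiable one gives $\mathrm{OPT}\ge L^2(H-1)^2\ge N\rho\tau$. Since $\ell/N\le\ell_2\le\ell$, this covers both losses. ∎

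## Appendix A. Proof of Lemma 1

There is no odd cycle, so $\mathcal G$ is bipartite. In a 2-connected component, choose a subgraph $F=K_{2,q}$ with $q\ge2$ as large as possible. If $F$ is not the whole component, some path joins two distinct nodes of $F$ and has no edge or inner node in $F$.

Its ends cannot be adjacent in $F$, since $F$ would join them by paths of lengths one and three, giving cycles of different lengths. So they are at distance two in $F$, and the new path has length two. If its ends form a side of $F$, we obtain $K_{2,q+1}$. Otherwise $q\ge3$ and $F$ joins them by a path of length four, giving a six-cycle. Both cases are impossible. ∎

## Appendix B. Proof of Lemma 2

**Perturbation.** Let $h$ be the order of the matrices. Put $J_1=I$, $J_2=\operatorname{diag}(1,\dots,h)$, and

$$Q_i'=(1-s)(Q_i+\tfrac\delta2I)+sJ_i.$$

Multiply $\det Q_1'\det Q_2'$ by the discriminant of $\det(Q_2'-\lambda Q_1')$. The product is a polynomial in $s$ of degree at most $2h^2$, and is nonzero at $s=1$. By trying $2h^2+1$ small rational values of $s$, we can arrange that

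$$Q_i\preceq Q_i'\preceq Q_i+\tfrac{3\delta}4I,$$

that both $Q_i'$ are invertible, and that $B=(Q_1')^{-1}Q_2'$ has distinct eigenvalues.

Call $(z^\top Q_1'z,\ z^\top Q_2'z)$ the *value* of $z$. Eigenvectors of $B$ with different eigenvalues are orthogonal for both bilinear forms. Thus $\mathbb R^h$ splits into lines and planes that are mutually orthogonal for both forms. By nondegeneracy, $e^\top Q_1'e\ne0$ for each eigenvector $e$.

**Planes.** For a nonreal eigenvalue $\lambda$, normalize $e^\top Q_1'e=1$. The real vector $ce+\bar c\bar e$ has value $(2\operatorname{Re}c^2,\,2\operatorname{Re}\lambda c^2)$, which ranges over all of $\mathbb R^2$. Select one vector of value $(1,1)$ in each plane. Let $\pi$ be the number of planes.

**Lines.** Select every real eigenvector whose value has two positive coordinates. Let $n_-$ be the number with two negative coordinates. Scale the others to have value $(1,-\mu)$ or $(-1,\mu')$, with $\mu,\mu'>0$, and call these two families $\mathcal A$ and $\mathcal B$. All the numbers $\mu,\mu'$ are distinct.

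Join $e\in\mathcal A$ to $e'\in\mathcal B$ when $\mu<\mu'$. For such a pair and $u=(1+\mu/\mu')/2$, the vector $e+\sqrt u\,e'$ has the positive value $(1-u,\ u\mu'-\mu)$. Select this vector for each edge of a maximum matching, of size $\nu$.

The selected vectors are mutually orthogonal, so both forms are positive on their span. Its codimension is

$$\pi+n_-+|\mathcal A|+|\mathcal B|-\nu.\tag{4}$$

By König's theorem there is a vertex cover of size $\nu$. Outside the cover, every $\mu'$ is smaller than every $\mu$. Choose $a>0$ strictly between these two sets. Then $aQ_1'+Q_2'$ is negative on all uncovered vectors, on the $n_-$ negative eigenvectors, and on one vector in each plane. These vectors are mutually orthogonal, and their number is (4). Since $Q_i'\succeq Q_i$, the hypothesis bounds (4) by $R$.

**Precision.** The distinct roots of an integer polynomial are separated by $2^{-\mathrm{poly}}$ in its degree and coefficient length [11]. The spectral projectors $\prod_{l\ne j}(B-\lambda_lI)/(\lambda_j-\lambda_l)$ therefore have norm $2^{\mathrm{poly}}$. So the selected vectors, once normalized, form a basis of their span with condition number $2^{\mathrm{poly}}$. They can be computed to polynomially many bits by root approximation. The remaining slack $\delta/4$ absorbs the rounding. ∎

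## Appendix C. Proof of Lemma 3

Let $\Theta=\{4^j:|j|\le1+\lfloor\log_4\kappa\rfloor\}$, so that $|\Theta|\le3+\log_2\kappa$. For $\theta\in\Theta$, put

$$A^\theta=[A_1;\sqrt\theta A_2],\qquad D^\theta=\min(D_1,D_2/\theta),$$

with the minimum taken entrywise. Define $E^\theta$ so that $E^\theta(D^\theta)^{1/2}$ is the residual of the rank-$R$ truncated SVD of $A^\theta(D^\theta)^{1/2}$. Let $\sigma=\max_\theta\|E^\theta(D^\theta)^{1/2}\|$.

For any feasible point of (1), the matrix $[X_1;\sqrt\theta X_2]$ has rank at most $R$. Since $D^\theta\preceq D_1$ and $\theta D^\theta\preceq D_2$, we get $\|E^\theta(D^\theta)^{1/2}\|_F^2\le\mathrm{OPT}_0$. In the same way, $\sigma^2$ is at most the spectral optimum.

Split $E^\theta=F_1^\theta+\sqrt\theta F_2^\theta$ by columns, assigning to $F_1^\theta$ the columns on which $D^\theta=D_1$. Then

$$
\sum_i\|F_i^\theta D_i^{1/2}\|_F^2\le\mathrm{OPT}_0,\qquad\|F_i^\theta D_i^{1/2}\|\le\sigma.\tag{5}
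$$

Moreover, $F_2^\theta=0$ at the smallest grid point, and $F_1^\theta=0$ at the largest.

Suppose that $\Sigma_i\succeq4(F_i^\theta)^\top F_i^\theta$ for all $\theta\in\Theta$. We claim that $Q_i=\Sigma_i-A_i^\top A_i$ satisfy the hypothesis of Lemma 2. Given $\theta'>0$, let $\theta$ be a nearest grid point on the logarithmic scale. The kernel of $A^\theta-E^\theta$ has codimension at most $R$, and on it

$$|A_1z|^2+\theta|A_2z|^2=|E^\theta z|^2\le2|F_1^\theta z|^2+2\theta|F_2^\theta z|^2.$$

Multiplying by $\max(1,\theta'/\theta)$ gives

$$
|A_1z|^2+\theta'|A_2z|^2\le2\max(1,\theta'/\theta)|F_1^\theta z|^2+2\theta'\max(1,\theta/\theta')|F_2^\theta z|^2.
$$

Each maximum is at most two, unless $\theta'$ is outside the range of the grid and the matrix it multiplies is zero. The right side is thus at most $z^\top(\Sigma_1+\theta'\Sigma_2)z$, which proves the claim.

Put $\hat\Sigma_i=\Sigma_i+\delta I$. Lemma 2 gives a subspace $\mathcal Z$ of codimension at most $R$ on which $|A_iz|^2\le z^\top\hat\Sigma_iz$ for both $i$. Let $\Pi_i$ be the projection onto $\mathcal Z$ that is orthogonal for $\hat\Sigma_i$, and set $X_i=A_i(I-\Pi_i)$. Both $X_i$ vanish on $\mathcal Z$, so they are feasible. Also,

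$$(A_i-X_i)^\top(A_i-X_i)\preceq\Pi_i^\top\hat\Sigma_i\Pi_i\preceq\hat\Sigma_i.$$

For (a), take $\Sigma_i=4\sum_\theta(F_i^\theta)^\top F_i^\theta$. By (5), the value is at most $4|\Theta|\,\mathrm{OPT}_0+\delta\operatorname{tr}(D_1+D_2)$.

For (b), take $\Sigma_i=4\sigma^2D_i^{-1}$, which is admissible by (5). Then $\|(A_i-X_i)D_i^{1/2}\|^2\le4\sigma^2+\delta\|D_i\|$.

In finite precision, take $A^\theta-E^\theta$ to be a product of rounded rank-$R$ factors, and round $\sigma^2$ upward. The claim then holds exactly for rational $Q_i$, and the bounds change by an arbitrarily small amount. ∎

## Appendix D. Proof of Lemma 4

**Decoding.** We first show that the formula is satisfiable whenever

$$
\|X\|\le H,\qquad\|X\Lambda X-\Lambda\|\le\delta,\qquad|X\mathbf 1-Cx|\le\delta,\qquad\delta=\frac1{20m^3H}.\tag{6}
$$

The matrix $B=\Lambda X$ commutes with $B^2$, and $\|B^2-\Lambda^2\|\le m\delta$. Hence $\|B\Lambda^2-\Lambda^2B\|\le2m^2H\delta=1/(10m)$. The $(i,j)$ entry of this commutator is $i(j^2-i^2)X_{ij}$, so $|X_{ij}|\le1/(10m)$ for $i\ne j$.

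The diagonal of $X\Lambda X-\Lambda$ now gives $|X_{ii}^2-1|\le\delta+1/100$. Each coordinate of $Cx$ is therefore within $2\delta+0.11<1/4$ of a sign. This includes the coordinates of $x$. Rounding $x$ to a sign vector $\bar x$ moves each coordinate of $Cx$ by less than $3/4$. Since $C\bar x$ is integral, it is a sign vector.

**Splitting.** Suppose that $\mathcal Z\subseteq\mathcal C(T_u,H)\cap\mathcal C(T_u^{-1},H)$ with $u\ge1$. Then $P$ is injective on $\mathcal Z$, so $\mathcal Z$ is the graph of some $\Delta$. The two cone conditions give $\|\Delta_{jl}\|\le Hu^{-|j-l|}$ for its blocks.

Let $\operatorname{diag}(x,X_1,X_2,X_3)$ be the block diagonal part of $\Delta$, and let $\bar{\mathcal Z}$ be its graph. The diagonal blocks have norm at most $H$. Every $z\in\bar{\mathcal Z}$ is within $3H|z|/u$ of $\mathcal Z$.

**Case (a).** Split with $u=s$. Since $\|S_3^{\pm1}\|\le t^{O(1)}$ and $t\ll s$, implication (3) gives $\bar{\mathcal Z}\subseteq\mathcal C(S_3,3H)$.

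Fix $j\le2$ and $p_j$. Build $z\in\bar{\mathcal Z}$ by setting $z_l=0$ for $l<j$, and choosing $p_l$ successively for $l>j$ so that the $p$-part of $(\Gamma z)_l$ vanishes. This is possible because $(\Gamma z)_l-z_l$ depends only on earlier blocks. Then $|PS_3z|=t^j|p_j|$, so

$$|(\Gamma z)_l|\le\xi|p_j|\quad\text{for }l>j,\qquad\xi=3H/t.$$

- For $j=0$ and $p_0=1$, we have $p_1=\mathbf 1$. Thus $|X_1\mathbf 1-Cx|\le\xi$.
- For $j=1$, we have $p_2=p_1$. Thus $\|X_2-X_1\|\le\xi$. Also $z_3-z_1=(\Gamma z)_3+\phi(\Gamma z)_2$ has norm at most $(1+m)\xi|p_1|$, so $\|X_3-X_1\|\le(1+H)(1+m)\xi$.
- For $j=2$, we have $p_3=\Lambda X_2p_2$. Thus $\|X_3\Lambda X_2-\Lambda\|\le\xi$.

As $H\ll t$, condition (6) holds with $X=X_1$.

**Case (b).** Split with $u=t$. On $\bar{\mathcal Z}$ we then have $|\omega(z,z')|\le H^{O(1)}|z||z'|/t$. Take $z,z'$ supported on the pairs of blocks $(1,1)$, $(1,2)$, $(1,3)$, $(2,3)$ and $(0,1)$. This bounds, respectively, the norms of

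$$X_1^\top-X_1,\quad X_1^\top-X_2,\quad X_1^\top-X_3,\quad\Lambda-X_2^\top\Lambda X_3,\quad Cx-X_1^\top\mathbf 1$$

by $H^{O(1)}/t$. Again (6) holds with $X=X_1$. ∎

## Appendix E. Proof of Lemma 5

Properties (a) and (b) are immediate from each construction. We verify (c).

### E.1 The Triangle

Let $H\ll t\ll L$ and $T=T_t$. Define an invertible diagonal matrix $S$ by $PS=PT$ and $YS=YT/(6H)$. Put

$$b(z,z')=\omega(z,z')+2m\langle PT^{-1}z,PT^{-1}z'\rangle-\langle YT^{-1}z,YT^{-1}z'\rangle.$$

Take $n_1=n_2=d$ and $n_3=R=2d-r$. Define the views by

$$(Sz)^\top M_{12}(Sz')=b(z,z'),\qquad M_{13}=[LI_d,\ 6HY^\top],\qquad M_{23}=[LI_d,\ 0],$$

with weights $w_{12}=L^2$ and $w_{13}=w_{23}=1$. For given factors, let

$$\mathcal N=\{(u,u'):U_1^\top u=U_2^\top u'\}.$$

**A witness gives small loss.** On $\mathcal Z^\star$ the form $b$ is symmetric and positive definite. Choose a basis of $\mathbb R^d$ whose first $r$ vectors span $S\mathcal Z^\star$. In this basis the form $M_{12}$ has blocks $B_{ij}$, $i,j\in\{0,1\}$, with $B_{00}\succ0$. For large $\lambda$, the $R\times R$ matrix

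$$\begin{pmatrix}B_{00}&B_{10}^\top&B_{01}\\B_{10}&\lambda I&B_{11}\\B_{01}^\top&B_{11}^\top&\lambda I\end{pmatrix}$$

is positive definite. Write it as $FF^\top$ with $F=[F_0;F_1;F_2]$ invertible. In the chosen basis, set $U_1=[F_0;F_1]$ and $U_2=[F_0;F_2]$. Back in the original basis, $U_1U_2^\top=M_{12}$ and $\mathcal N=\{(u,u):u\in S\mathcal Z^\star\}$.

A pair $(X_{13},X_{23})$ equals $(U_1U_3^\top,U_2U_3^\top)$ for some $U_3$ exactly when $X_{13}^\top u=X_{23}^\top u'$ on $\mathcal N$. On $S\mathcal Z^\star$ we have $6HYu=\Delta^\star Pu$. So we may take

$$X_{13}=M_{13}-[0,(\Delta^\star P)^\top],\qquad X_{23}=M_{23}.$$

The loss is $\|\Delta^\star\|_F^2\le4m$.

**Small loss gives satisfiability.** Suppose that $\ell(U)<H^2$. We have $\dim\mathcal N\ge2d-R=r$. For $(u,u')\in\mathcal N$, the fitted views cancel in $M_{13}^\top u-M_{23}^\top u'$, so

$$\big|\big(L(u-u'),\ 6HYu\big)\big|\le H(|u|+|u'|).$$

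Since $L\ge3H$, it follows that

$$|u'|\le2|u|,\qquad|u-u'|\le3H|u|/L,\qquad|Yu|\le|u|/2.$$

The map $(u,u')\mapsto z=S^{-1}u$ is thus injective. Let $\mathcal Z$ be an $r$-dimensional subspace of its image. The last inequality gives $|Yu|\le|Pu|$, so $\mathcal Z\subseteq\mathcal C(T,6H)$.

For $z,\tilde z\in\mathcal Z$, consider

$$f(z,\tilde z)=\langle U_1^\top u,U_1^\top\tilde u\rangle=u^\top U_1U_2^\top\tilde u'.$$

This form is symmetric and positive semidefinite. Since $\|U_1U_2^\top-M_{12}\|\le H/L$ and $t\ll L$,

$$|f(z,\tilde z)-b(z,\tilde z)|\le\frac{2H+3H\|M_{12}\|}L|u||\tilde u|\le\frac{|z||\tilde z|}{4t^6}.$$

Symmetry of $f$ gives the same final bound for $|\omega(z,\tilde z)|$. Positivity of $f$, together with $|z|\le t^3|T^{-1}z|$, gives

$$|YT^{-1}z|^2\le2m|PT^{-1}z|^2+\tfrac14|T^{-1}z|^2.$$

By (3), $\mathcal Z\subseteq\mathcal C(T^{-1},3H)$. Lemma 4(b) applies with $6H$ in place of $H$.

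### E.2 The Six-Cycle

Let $H\ll t\ll s\ll1/\eta\ll L$ and $R=r+2d$. Read the index $i$ modulo three. We build three maps whose product can be the identity only if they all use the same subspace. Extra coordinates record any disagreement.

Write vectors of $\mathbb R^R$ as $(p,a)\in\mathbb R^r\times\mathbb R^{2d}$. Put

$$J_1z=(z,0),\qquad J_2z=(-z,z),\qquad J_3z=(0,-z).$$

For $\Delta\in\mathbb R^{(d-r)\times R}$, define the linear map

$$\Phi_i[\Delta](p,a)=(PS_{i+1}z,\ a+\eta J_iz),$$

where the *lift* $z$ is determined by $PS_iz=p$ and $YS_iz=\Delta(p,a)$.

We have $\Phi_i[\Delta]=\Phi_i[0]+F_i\Delta$ for a matrix $F_i$ whose singular values lie between $\eta/\|S_i\|$ and $s^{O(1)}$. Let $F_i^\perp$ be an orthonormal basis of the orthogonal complement of its range. The matrix $G_i=[F_i,\ F_i^\perp/L]$ is invertible, with $\|G_i\|\le s^{O(1)}$ and $\|G_i^{-1}\|\le L$.

The cycle has types $1,1',2,2',3,3'$, each with $R$ entities. The view $(i',i)$ is $M_i=G_i^{-1}\Phi_i[0]$, with weight one. The view $(i',i+1)$ is $G_i^{-1}$, with weight $L^2$.

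**A witness gives small loss.** Take $\Delta=[\Delta^\star,0]$ and $\Phi_i=\Phi_i[\Delta]$. Each $S_i$ preserves $\mathcal Z^\star$, so the three successive lifts of any input are the same vector of $\mathcal Z^\star$. Since $J_1+J_2+J_3=0$, we get $\Phi_3\Phi_2\Phi_1=I$.

We can therefore set $U_1=I$ and $U_{i+1}^\top=U_i^\top\Phi_i^{-1}$ consistently around the cycle. Put $U_{i'}=G_i^{-1}U_{i+1}^{-\top}$. The heavy views are fitted exactly, and $U_{i'}U_i^\top=G_i^{-1}\Phi_i=M_i+[\Delta;0]$. The loss is $3\|\Delta^\star\|_F^2\le12m$.

**Small loss gives satisfiability.** Suppose that $\ell(U)<H^2$. Write

$$U_{i'}U_i^\top=M_i+[\Delta_i;\Delta_i'],\qquad U_{i'}U_{i+1}^\top=G_i^{-1}+E_i,$$

where $\|\Delta_i\|,\|\Delta_i'\|\le H$ and $\|E_i\|\le H/L$. The matrix $I+G_iE_i$ is invertible, so all the factors are invertible. With $\Phi_i=\Phi_i[\Delta_i]$,

$$U_{i+1}^{-\top}U_i^\top=(I+G_iE_i)^{-1}\big(\Phi_i+F_i^\perp\Delta_i'/L\big).$$

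The left sides multiply to $I$, and $\|\Phi_i\|\le s^{O(1)}$. Hence

$$\|\Phi_3\Phi_2\Phi_1-I\|\le s^{O(1)}/L\le\eta^2.$$

Apply this product to $(p,0)$, and let $z=z^{(1)},z^{(2)},z^{(3)}$ be the successive lifts. The last $2d$ coordinates of the output are $\eta(z^{(1)}-z^{(2)},\,z^{(2)}-z^{(3)})$. Therefore

$$|z^{(i)}-z|\le2\eta|p|\le2\eta\|S_1\||z|.$$

The vector $a$ entering each step then has norm at most $3\eta|z|$, so $|YS_iz^{(i)}|\le H|PS_iz^{(i)}|+3\eta H|z|$. Since $\|S_i^{\pm1}\|\le s^{O(1)}$ and $s\ll1/\eta$, we obtain

$$|YS_iz|\le H|PS_iz|+\eta s^{O(1)}|z|\le H|PS_iz|+\tfrac12|S_iz|.$$

The map $p\mapsto z$ is linear, and it is injective because $PS_1z=p$. By (3), its $r$-dimensional image lies in all three cones $\mathcal C(S_i,3H)$. Lemma 4(a) applies with $3H$ in place of $H$.

### E.3 Longer Cycles

We pass from length $g$ to $g+2$. Starting from three and six, this reaches every length except four.

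Take the instance for $g$ with parameter $2H$, and let $H\ll L$. Choose a type $k$ with $n_k=R$, and an incident view $M$ between $k$ and $l$, with rows of type $k$. Replace that edge by a path $k,a,k',l$, where $n_a=n_{k'}=R$. The views $(k,a)$ and $(k',a)$ are $I$, with weight $L^2$. The view $(k',l)$ is $M$, with its old weight.

Any old solution can be perturbed so that $U_k$ is invertible. Setting $U_{k'}=U_k$ and $U_a=U_k^{-\top}$ fits the two new views exactly. So OPT does not increase.

Conversely, suppose that the new loss is less than $H^2$. Then $U_kU_a^\top=I+E$ and $U_{k'}U_a^\top=I+E'$, with $\|E\|,\|E'\|\le H/L$. Thus $U_k=(I+E)(I+E')^{-1}U_{k'}$, and

$$\|U_kU_l^\top-U_{k'}U_l^\top\|_F\le\frac{4H}L\big(\|M\|_F+H\big).$$

The old weights and entries are $H^{O(1)}$, so the old loss is less than $(2H)^2$. The formula is therefore satisfiable. Both implications remain true if the two new weights are increased.

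### E.4 Removing the Weights

Suppose there are $\lambda_k>0$ with $\lambda_{r_v}\lambda_{c_v}=\sqrt{w_v}$ on every edge of the cycle. The substitution $U_k\mapsto\lambda_kU_k$ shows that the views $\sqrt{w_v}M_v$ with unit weights have the same optimum.

Taking logarithms, such $\lambda_k$ always exist on an odd cycle. On an even cycle, they exist when the weights have equal products over the two perfect matchings. For even $g\ge8$, the two heavy edges added last in E.3 are adjacent, so they belong to different matchings. Multiply the weight of each by the product of the original weights in the opposite matching. The two products become equal, and all numbers remain $H^{O(1)}$. ∎
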